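\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand\inner[2]{\langle #1, #2 \rangle}
\newcommand{\SC}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title[Optimal stability for localization operators]{Mixed-state localization operators: optimal stability for bounded domains of finite perimeter}
\author{Claude}
\date{Autonomous unpublished manuscript}

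\begin{abstract}
Luef and Skrettingland gave conditions under which a domain $\Omega\subset\R^{2d}$ is determined by the mixed-state localization operator $\chi_\Omega\star S$. We find the best stability that any choice of $S$ can give, for domains that lie in a fixed cube and obey a fixed perimeter bound. Let $t$ be the measure of the symmetric difference of two domains, let $\eta$ be positive, bounded and nondecreasing, and put $\kappa_p=1+(2d-1)\min\{1-1/p,1/2\}$. We ask for a trace class operator $S$ such that, on every such class of domains, the Schatten $p$-distance of the localization operators is at least a constant times $t^{\kappa_p}\eta(t)$. It exists if and only if $\eta(0+)=0$ when $p=1$, $\int_0^1\eta(t)\,dt/t<\infty$ when $1<p<2$, and $\int_0^1\eta(t)^2\,dt/t<\infty$ when $2\le p\le\infty$. In each case a single window in $L^2(\R^d)$ suffices.
\end{abstract}
\maketitle

\section{Introduction}

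We consider two questions about time-frequency filters: (i) How close can the filters of two different domains be? (ii) Which windows keep them as far apart as possible? Our setting is Werner's quantum harmonic analysis \cite{Werner}. If $\pi(z)$ is the time-frequency shift by $z\in\R^{2d}$, a function $f$ is convolved with a trace class operator $S$ according to
\begin{equation*}
 f\star S=\int_{\R^{2d}}f(z)\,\pi(z)S\pi(z)^*\,dz .
\end{equation*}
For positive $S$ of trace one, Luef and Skrettingland \cite{LS} call $\chi_\Omega\star S$ a \textit{mixed-state localization operator}. The choice $S=\varphi\otimes\varphi$ gives the usual localization operator with window $\varphi$.

They proved in \cite[Thm.~6.3]{LS} that $\chi_\Omega\star S$ determines a domain of finite measure when the zero set of the Fourier-Wigner transform of $S$ has dense complement. Related injectivity theorems appear in \cite{BG,KLSW,LS0}, and windows with zero-free ambiguity function are studied in \cite{GJM}. None of these results tells us how accurately the operator must be known in order to find the domain to a given accuracy.

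The known quantitative results are of a different kind. Accumulated spectrograms of well-localized windows approximate $\chi_\Omega$ with an $L^1$-error of the order of the perimeter of $\Omega$ \cite{AGR,APR}, and this extends to mixed states \cite{LS2}. Filtered white noise locates $\Omega$ up to a layer around its boundary \cite{RS}. These methods use less data than the whole operator, and their error bounds do not separate domains that differ only in a thin boundary layer. We are not aware of an earlier result giving the best stability over all windows.

Some a priori information on the domains is needed, see the remarks in section \ref{sec:final}. Let $\D(L,M)$ be the class of measurable sets $\Omega\subset[-L,L]^{2d}$ with perimeter at most $M$. Write $\SC^p$ for the Schatten classes and $\mu$ for Lebesgue measure, and put
\begin{equation*}
 \kappa_p=1+(2d-1)\min\Big\{1-\frac1p,\frac12\Big\}.
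\end{equation*}
Given a nondecreasing function $\eta:(0,\infty)\to(0,1]$, we call $S$ \textit{$(p,\eta)$-stable on $\D(L,M)$} if there is $c>0$ such that
\begin{equation}\label{eq:stable}
 \|\chi_\Omega\star S-\chi_{\Omega'}\star S\|_{\SC^p}\ge c\,t^{\kappa_p}\eta(t)
\end{equation}
for all $\Omega,\Omega'\in\D(L,M)$ with $t=\mu(\Omega\triangle\Omega')>0$. Our main result describes all $\eta$ that can occur.

\begin{thm*}
Let $d\ge1$ and $1\le p\le\infty$, and let $\eta:(0,\infty)\to(0,1]$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item Some $S\in\SC^1$ is $(p,\eta)$-stable on $\D(1,4d)$.
\item There is a unit vector $\varphi\in L^2(\R^d)$ such that $\varphi\otimes\varphi$ is $(p,\eta)$-stable on $\D(L,M)$ for all $L,M>0$.
\item The function $\eta$ satisfies
\begin{equation}\label{eq:test}
\begin{cases}
 \lim_{t\to0}\eta(t)=0 & \text{if } p=1,\\[2pt]
 \int_0^1\eta(t)\,\frac{dt}{t}<\infty & \text{if } 1<p<2,\\[2pt]
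 \int_0^1\eta(t)^2\,\frac{dt}{t}<\infty & \text{if } 2\le p\le\infty .
\end{cases}
\end{equation}
\end{enumerate}
\end{thm*}

For these classes of domains, therefore, no operator $S$ gives Lipschitz stability in the trace norm, but suitable windows miss it by a factor that tends to zero as slowly as we like. In the operator norm the critical H\"older exponent is $2/(2d+1)$, and it is not attained. Mixed states and multiwindow filters do no better than a single window.

We prove $(1)\Rightarrow(3)$ in section \ref{sec:limits} by testing with finely oscillating domains, a familiar source of instability in inverse problems \cite{DR}. The range $1<p<2$ is the delicate one. There we show that stability at a given scale forces a measure associated with $S$ to split at the reciprocal scale, and we count how often a finite measure can split.

The windows are constructed in sections \ref{sec:small} and \ref{sec:large}. For $p<2$ they are built from versions of the grid states of Gottesman, Kitaev and Preskill \cite{GKP}, whose sensitivity to small shifts was exploited in \cite{DTW}. We pair two such states with incommensurable lattices. For $p\ge2$ we pair one smooth atom with a slowly decaying Gabor series.

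\section{Notation and terminology}

We put $n=2d$ and write points of $\R^n$ as $z=(x,\omega)$. The time variable is $s=(s_1,\dots,s_d)$. The inner product is antilinear in the second argument, and $(u\otimes v)\psi=\inner{\psi}{v}u$. A finite measure $\nu$ on $\R$ has total variation $\|\nu\|$ and Fourier transform $\hat\nu(\xi)=\int e^{-2\pi iy\xi}\,d\nu(y)$. We write $a_+=\max\{a,0\}$. The letters $\varepsilon_q,\varepsilon_\gamma$ denote independent uniform random signs, and $\E$ is their expectation. Positive constants $c,C$ may depend on $d,p,L,M,\eta$ and the operator $S$, but never on the domains or on the scale under consideration.

\section{Preliminaries}

\subsection{Concepts from time-frequency analysis}

The time-frequency shifts are $\pi(z)u(s)=e^{2\pi i\omega\cdot s}u(s-x)$, and the short-time Fourier transform is $V_vu(z)=\inner{u}{\pi(z)v}$. The symplectic Fourier transform
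\begin{equation*}
 \F_\sigma f(x,\omega)=\int_{\R^n} f(x',\omega')e^{-2\pi i(\omega\cdot x'-\omega'\cdot x)}\,dx'\,d\omega'
\end{equation*}
is a unitary involution on $L^2(\R^n)$. The Zak transform $Zu(y,\xi)=\sum_{k\in\Z^d}u(y-k)e^{2\pi ik\cdot\xi}$ is unitary from $L^2(\R^d)$ onto $L^2([-\frac12,\frac12)^n)$. Its modulus is $\Z^n$-periodic, and
\begin{equation}\label{eq:zak}
 Z(\pi(z)u)(y,\xi)=e^{2\pi i\omega\cdot y}Zu(y-x,\xi-\omega).
\end{equation}
If $g,v$ are Schwartz functions, then $V_vg$ is a Schwartz function, and the shifts of $g$ along any lattice form a Bessel sequence. These facts can be found in \cite{Grochenig}.

We also need a special case of the Logvinenko--Sereda theorem \cite{HJ}.

\begin{prop}\label{prop:LS}
Let $E\subset\R^n$ be a nonempty open set that is periodic with respect to a full-rank lattice, and let $R>0$. There is $c=c(E,R)>0$ such that $\|F\|_{L^2(E)}\ge c\|F\|_{L^2}$ for all $F\in L^2(\R^n)$ with $\F_\sigma F$ supported in $[-R,R]^n$.
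\end{prop}

\subsection{Concepts from operator theory}

We abbreviate $\|\cdot\|_{\SC^p}$ to $\|\cdot\|_p$, so that $\|\cdot\|_\infty$ is the operator norm. The next lemma collects standard facts \cite{McCarthy,Simon}. Part (4) follows by induction from McCarthy's inequality $\|X+Y\|_p^p+\|X-Y\|_p^p\le2\|X\|_p^p+2\|Y\|_p^p$.

\begin{lem}\label{lem:op}
Let $1\le p\le2$.
\begin{enumerate}
\item $\|X\|_2^2\le\|X\|_p^p\|X\|_\infty^{2-p}$.
\item If $\Pi_q$ are mutually orthogonal projections, then $\sum_q\|\Pi_qX\Pi_q\|_p^p\le\|X\|_p^p$.
\item If the $X_q$ have mutually orthogonal ranges, and so do the $X_q^*$, then $\|\sum_qX_q\|_p^p=\sum_q\|X_q\|_p^p$.
\item For finitely many independent symmetric random operators $X_q$, each taking finitely many values, $\E\|\sum_qX_q\|_p^p\le\sum_q\E\|X_q\|_p^p$.
\item The function $B\mapsto\tr(B^{p/2})$ is concave on positive compact operators.
\end{enumerate}
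\end{lem}

\subsection{Convolutions of operators and functions}

Let $\alpha_z(A)=\pi(z)A\pi(z)^*$. The maps $\alpha_z$ form a commutative group of isometries of each $\SC^p$, strongly continuous on $\SC^1$. We have $\|f\star A\|_1\le\|f\|_{L^1}\|A\|_1$. For real $f\in L^1(\R^n)$ and $u,v\in L^2(\R^d)$ we will use two formulas for the Hilbert-Schmidt norm:
\begin{align}
 \|f\star(u\otimes v)\|_2^2&=\int_{\R^n}|\F_\sigma f|^2\,|V_vu|^2\,dz \label{eq:hs1}\\
 &=\int_{\R^n}V_uu(z)\overline{V_vv(z)}\,\inner{f(\cdot+z)}{f}\,dz. \label{eq:hs2}
\end{align}
The first holds because the Fourier-Wigner transform is unitary on $\SC^2$ and turns convolutions into products \cite{LS0,Werner}. The second follows by expanding the norm, since the Hilbert-Schmidt inner product of $\alpha_w(u\otimes v)$ and $\alpha_{w+z}(u\otimes v)$ is $V_uu(z)\overline{V_vv(z)}$.

We also convolve along the $\omega_1$-axis. For $y\in\R$, let $U_y=\pi(0,ye_1)$ be multiplication by $e^{2\pi iys_1}$. For a finite measure $\nu$ on $\R$ and $A\in\SC^1$, put
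\begin{equation*}
 \nu\diamond A=\int_\R U_yAU_y^*\,d\nu(y).
\end{equation*}
This operation multiplies the integral kernel $A(s,s')$ by $\hat\nu(s_1'-s_1)$. It commutes with $\alpha_z$ and with convolution by functions, and $\|\nu\diamond A\|_p\le\|\nu\|\|A\|_p$.

\subsection{Domains of bounded perimeter}

The perimeter of $\Omega$ is the total variation of $\nabla\chi_\Omega$. Let $\EE(L,M)$ be the set of nonzero differences $f=\chi_\Omega-\chi_{\Omega'}$ with $\Omega,\Omega'\in\D(L,M)$. For such $f$ we always write
\begin{equation*}
 t=\mu(\Omega\triangle\Omega')=\|f\|_{L^1}=\|f\|_{L^2}^2\le(2L)^n.
\end{equation*}
The standard translation estimate for functions of bounded variation gives $\|f(\cdot+z)-f\|_{L^1}\le2M|z|$. As $|f|\le1$, it follows that
\begin{equation}\label{eq:auto}
 \inner{f(\cdot+z)}{f}\ge t-2M|z| .
\end{equation}
Equivalently, $\|f(\cdot+z)-f\|_{L^2}^2\le4M|z|$. Averaging this over $|z|\le1/R$ and using Plancherel's theorem shows that $\int_{|\zeta|>R}|\F_\sigma f|^2\le C/R$. Hence there is $C_1=C_1(d,M)$ with
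\begin{equation}\label{eq:band}
 \int_{|\zeta|\le C_1/t}|\F_\sigma f(\zeta)|^2\,d\zeta\ge t/2 .
\end{equation}

\section{Limits to stability for trace class operators}\label{sec:limits}

Throughout this section $S\in\SC^1$ is arbitrary, normalized so that $\|S\|_1\le\frac12$.

\subsection{Random test domains}\label{sec:test}

Let $j\ge1$ and $t=2^{-j}$. Put $h=\chi_{[0,1/2)}-\chi_{[1/2,1)}$ and $h_j(y)=2^jh(2^jy)$. Define
\begin{equation*}
 b_j(z)=h(\omega_1/t)\chi_{[0,t)^n}(z),\qquad G_j=\{z\in t\Z^n\cap[0,1)^n: x_1=0\},\qquad f_j=\sum_{\gamma\in G_j}\varepsilon_\gamma b_j(\cdot-\gamma).
\end{equation*}
So a slab of thickness $t$ is cut into $t^{1-n}$ cubes, and the two halves of each cube are shared at random between $\Omega=\{f_j=1\}$ and $\Omega'=\{f_j=-1\}$. Each of these sets has perimeter at most $t^{1-n}\cdot2nt^{n-1}=4d$. Thus $f_j\in\EE(1,4d)$ and $\|f_j\|_{L^1}=t$.

The operator $t^{-n}b_j\star S$ is an average of translates of $h_j\diamond S$. Since translations commute,
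\begin{equation}\label{eq:basic}
 \|f_j\star S\|_p\le t^n\Big\|\sum_{\gamma\in G_j}\varepsilon_\gamma\alpha_\gamma(h_j\diamond S)\Big\|_p .
\end{equation}

\begin{prop}\label{prop:easy}
Let $p=1$ or $2\le p\le\infty$. If $S$ is $(p,\eta)$-stable on $\D(1,4d)$, then \eqref{eq:test} holds.
\end{prop}

\begin{proof}
For $p=1$, \eqref{eq:basic} gives $\|f_j\star S\|_1\le t\|h_j\diamond S\|_1$. Hence $\eta(2^{-j})\le C\|h_j\diamond S\|_1$. This tends to zero because $\int h=0$ and $y\mapsto U_ySU_y^*$ is continuous in $\SC^1$.

For $p\ge2$ we have $2\kappa_p=n+1$, and \eqref{eq:basic} gives
\begin{equation*}
 \E\|f_j\star S\|_p^2\le\E\|f_j\star S\|_2^2\le t^{n+1}\|h_j\diamond S\|_2^2 .
\end{equation*}
Hence $\eta(2^{-j})\le C\|h_j\diamond S\|_2$. Since $|\hat h(\xi)|\le C\min\{|\xi|,|\xi|^{-1}\}$, the sum $\sum_j|\hat h(2^{-j}\xi)|^2$ is bounded on $\R$. Computing Hilbert-Schmidt norms from kernels, we obtain $\sum_j\eta(2^{-j})^2\le C\|S\|_2^2$. In both cases \eqref{eq:test} follows from the monotonicity of $\eta$.
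\end{proof}

\subsection{An estimate for $1<p<2$}

For the rest of this section, let $1<p<2$ and $\delta=\frac12(\frac1p-\frac12)\in(0,\frac14)$. With $t=2^{-j}$ as before, define a seminorm on $\SC^1$ by
\begin{equation*}
 [A]_j=\Big(2^{-j}\,\E\Big\|\sum_{0\le q<2^j}\varepsilon_qU_{qt}AU_{qt}^*\Big\|_p^p\Big)^{1/p}.
\end{equation*}
Clearly $[A^*]_j=[A]_j$ and $[\nu\diamond A]_j\le\|\nu\|[A]_j$, and lemma \ref{lem:op}(4) gives $[A]_j\le\|A\|_p$.

The set $G_j$ consists of $t^{2-n}$ rows parallel to the $\omega_1$-axis, each with $2^j$ points. Applying lemma \ref{lem:op}(4) to the row sums in \eqref{eq:basic}, we find
\begin{equation}\label{eq:rows}
 \E\|f_j\star S\|_p^p\le t^{np+1-n}[h_j\diamond S]_j^p=\big(t^{\kappa_p}[h_j\diamond S]_j\big)^p .
\end{equation}

For an interval $I\subset\R$, let $P_I$ be multiplication by $\chi_I(s_1)$. The bound $[A]_j\le\|A\|_p$ improves when one side of $A$ lives on a short interval.

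\begin{lem}\label{lem:short}
Let $l\ge0$ be an integer and let $I$ be an interval of length at most $2^l$. If $A=AP_I$ or $A=P_IA$, then
\begin{equation*}
 [A]_j\le e^{2\pi}\,2^{-2\delta(j-l)_+}\|A\|_p .
\end{equation*}
\end{lem}

\begin{proof}
We may assume that $l\le j$ and, by taking adjoints, that $A=AP_I$. Put $N=2^{j-l}$ and split the sum defining $[A]_j$ into groups of $N$ consecutive terms. Lemma \ref{lem:op}(4) gives
\begin{equation}\label{eq:group}
 [A]_j\le N^{-1/p}\Big(\E\Big\|\sum_{0\le q<N}\varepsilon_qU_{qt}AU_{qt}^*\Big\|_p^p\Big)^{1/p}.
\end{equation}
Let $a$ be the left endpoint of $I$, and let $Y$ be multiplication by $2^{-l}(s_1-a)\chi_I(s_1)$. Then $\|Y\|_\infty\le1$. Expanding the exponential in $P_IU_{qt}^*$, we see that the sum in \eqref{eq:group} equals
\begin{equation*}
 \sum_{k\ge0}\frac{(-2\pi i)^k}{k!}W_kAY^k,\qquad W_k=\sum_{0\le q<N}\varepsilon_qe^{-2\pi iqta}(q/N)^kU_{qt}.
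\end{equation*}
Now $\E W_k^*W_k$ is a multiple of the identity, with factor at most $N$. By lemma \ref{lem:op}(5),
\begin{equation*}
 \E\|W_kA\|_p^p=\E\,\tr\big((A^*W_k^*W_kA)^{p/2}\big)\le N^{p/2}\|A\|_p^p .
\end{equation*}
Summing over $k$ yields $[A]_j\le e^{2\pi}N^{1/2-1/p}\|A\|_p$.
\end{proof}

We associate with $S$ the measure on $\R$ given by $m(I)=\tr\big(P_I(|S|+|S^*|)\big)$. Its total mass is at most one. The polar decomposition gives $S=|S^*|^{1/2}W|S|^{1/2}$ with a partial isometry $W$, so
\begin{equation}\label{eq:block}
 \|P_ISP_{I'}\|_p\le\|P_ISP_{I'}\|_1\le\big(m(I)m(I')\big)^{1/2}.
\end{equation}
Let $\mathcal I_l$ be the family of intervals $2^l[q,q+1)$, $q\in\Z$. For $l\ge1$ and $I\in\mathcal I_l$, let $m_-(I)$ be the smaller of the masses of the two halves of $I$. The numbers
\begin{equation*}
 \beta_0=1,\qquad \beta_l=\Big(\sum_{I\in\mathcal I_l}m_-(I)^p\Big)^{1/p}\le1\quad(l\ge1)
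\end{equation*}
record how much $m$ splits at each scale.

\begin{prop}\label{prop:split}
For all $j\ge1$ we have $[h_j\diamond S]_j\le C\sum_{l\ge0}2^{-\delta|l-j|}\beta_l$.
\end{prop}

\begin{proof}
We first decompose $S$ according to the distance from the diagonal. Let $D_k$ be the sum of $P_ISP_{I'}$ over all $I,I'\in\mathcal I_k$ that are equal or adjacent. The terms with $I,I'\subset J_k=[-2^k,2^k)$ add up to $P_{J_k}SP_{J_k}$. By \eqref{eq:block} and the Cauchy--Schwarz inequality, the other terms have total trace norm at most $6\,m(\R\setminus J_k)^{1/2}$. Thus $D_k\to S$ in $\SC^1$, and
\begin{equation*}
 S=\sum_{k\ge0}S_k,\qquad S_0=D_1,\qquad S_k=D_{k+1}-D_k\quad(k\ge1).
\end{equation*}
The kernel of $S_k$ is supported where $|s_1-s_1'|\le2^{k+2}$, and for $k\ge1$ it vanishes where $|s_1-s_1'|<2^k$.

Choose Schwartz functions $\theta_0,\theta$ on $\R$ such that $\hat\theta_0=1$ on $[-4,4]$, $\hat\theta(\xi)=1$ for $1\le|\xi|\le4$, and $\hat\theta(0)=0$. Put $\theta_k(y)=2^k\theta(2^ky)$ for $k\ge1$. Then $\theta_k\diamond S_k=S_k$ for all $k\ge0$. Moreover $\|h_j\ast\theta_k\|_{L^1}\le C2^{-|k-j|}$. For $k\le j$ this follows from $\int h=0$ and $\|\theta_k'\|_{L^1}\le C2^k$. For $k>j$ it follows from $\int\theta=0$ and the fact that $h_j$ has total variation $4\cdot2^j$. Consequently
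\begin{equation}\label{eq:LP}
 [h_j\diamond S]_j\le C\sum_{k\ge0}2^{-|k-j|}[S_k]_j .
\end{equation}

Next we decompose each $I\in\mathcal I_k$ by repeatedly passing to the heavier half, as in the heavy path decomposition of a tree \cite{ST}. Put $I_k=I$. For $l=k,\dots,1$, let $I^{(l)}$ be a half of $I_l$ of mass $m_-(I_l)$, and let $I_{l-1}$ be the other half. Finally put $I^{(0)}=I_0$. Then $I$ is the disjoint union of $I^{(0)},\dots,I^{(k)}$, the length of $I^{(l)}$ is at most $2^l$, and
\begin{equation}\label{eq:light}
 \sum_{I\in\mathcal I_k}m(I^{(l)})^p\le\beta_l^p\qquad(0\le l\le k).
\end{equation}

The operator $S_k$ is a sum of at most seven operators of the form $\sum_{I\in\mathcal J}P_ISP_{I'}$, where $\mathcal J\subset\mathcal I_k$ and $I'=I+a2^k$ for a fixed integer $a$ with $|a|\le3$. Each of these is the sum over $0\le l,l'\le k$ of
\begin{equation*}
 A_{l,l'}=\sum_{I\in\mathcal J}P_{I^{(l)}}SP_{(I')^{(l')}} .
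\end{equation*}
The operators $U_y$ commute with the projections. By lemma \ref{lem:op}(3), $[A_{l,l'}]_j^p$ is therefore the sum of the corresponding quantities for the individual terms. Lemma \ref{lem:short}, \eqref{eq:block}, \eqref{eq:light} and the Cauchy--Schwarz inequality now give
\begin{equation*}
 [A_{l,l'}]_j\le C2^{-2\delta(j-\min\{l,l'\})_+}(\beta_l\beta_{l'})^{1/2}\le C2^{-\delta(j-l)_+}2^{-\delta(j-l')_+}(\beta_l\beta_{l'})^{1/2}.
\end{equation*}
Since $\delta<\frac14$, we have $2^{-|k-j|/2}\le2^{-\delta(l-j)_+}2^{-\delta(l'-j)_+}$ for $l,l'\le k$. Inserting both bounds in \eqref{eq:LP} and summing over $k$, we get
\begin{equation*}
 [h_j\diamond S]_j\le C\Big(\sum_{l\ge0}2^{-\delta|l-j|}\beta_l^{1/2}\Big)^2\le C\sum_{l\ge0}2^{-\delta|l-j|}\beta_l . \qedhere
\end{equation*}
\end{proof}

\subsection{How often a finite measure can split}

The next lemma takes the place of a bound for $\sum_l\beta_l$. Put $\Psi(r)=\min\{r^p,r^{1/2}\}$ for $r\ge0$.

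\begin{lem}\label{lem:tree}
For every positive nonincreasing sequence $(\lambda_l)_{l\ge0}$,
\begin{equation*}
 \sum_{l\ge1}\lambda_l\Psi(\beta_l/\lambda_l)\le\frac{p}{p-1}+1 .
\end{equation*}
\end{lem}

\begin{proof}
Give $I\in\mathcal I_l$ the weight $\lambda_l$ if $l\ge1$ and $m_-(I)\ge\lambda_l$, and weight zero otherwise. Let $\Sigma(I)$ be the total weight of the dyadic subintervals of $I$ of length at least one, including $I$. We claim that
\begin{equation*}
 \Sigma(I)\le(m(I)-\lambda_l)_+\qquad(I\in\mathcal I_l).
\end{equation*}
This is clear for $l=0$. If it holds at level $l-1$, then by monotonicity the halves $I^\pm$ of $I$ satisfy $\Sigma(I^\pm)\le(m(I^\pm)-\lambda_l)_+$. If $I$ has weight zero, adding these two bounds proves the claim. Otherwise both halves have mass at least $\lambda_l$, and $\Sigma(I)\le\lambda_l+m(I)-2\lambda_l$, as required.

So the total weight of all intervals is at most $m(\R)\le1$. Applying this to the sequence $(r\lambda_l)$, with $r>0$, gives
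\begin{equation*}
 \sum_{l\ge1}\lambda_l\,\#\{I\in\mathcal I_l:m_-(I)\ge r\lambda_l\}\le1/r .
\end{equation*}
We multiply by $\Psi'(r)$ and integrate, and obtain
\begin{equation*}
 \sum_{l\ge1}\lambda_l\sum_{I\in\mathcal I_l}\Psi(m_-(I)/\lambda_l)\le\int_0^\infty\frac{\Psi'(r)}{r}\,dr=\frac p{p-1}+1 .
\end{equation*}
The function $r\mapsto\Psi(r^{1/p})$ is concave and vanishes at zero, so it is subadditive. Hence the inner sum is at least $\Psi(\beta_l/\lambda_l)$.
\end{proof}

\begin{thm}\label{thm:middle}
Let $1<p<2$. If $S$ is $(p,\eta)$-stable on $\D(1,4d)$, then $\int_0^1\eta(t)\,dt/t<\infty$.
\end{thm}

\begin{proof}
Put $\eta_j=\eta(2^{-j})$ and $\lambda_l=\eta_{2l}$. Stability, \eqref{eq:rows} and proposition \ref{prop:split} give
\begin{equation*}
 \eta_j\le C\sum_{l\ge0}2^{-\delta|l-j|}\beta_l .
\end{equation*}
Suppose that $j$ is large and $\eta_j>j^{-2}$. Since $\beta_l\le1$, the terms with $|l-j|>j/2$ contribute at most $\eta_j/2$. So there is an $l$ with $|l-j|\le j/2$ and $\beta_l\ge c\,2^{\delta|l-j|/2}\eta_j$. For this $l$ we have $\eta_{3j}\le\lambda_l\le\eta_j$, and therefore
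\begin{equation*}
 \lambda_l\Psi(\beta_l/\lambda_l)\ge c\,2^{\delta|l-j|/4}\eta_{3j}.
\end{equation*}
If instead $\eta_j\le j^{-2}$, then $\eta_{3j}\le j^{-2}$. Thus for all large $j$,
\begin{equation*}
 \eta_{3j}\le j^{-2}+C\sum_{l\ge1}2^{-\delta|l-j|/4}\lambda_l\Psi(\beta_l/\lambda_l).
\end{equation*}
The right side is summable in $j$ by lemma \ref{lem:tree}. As $\eta$ is monotone, the integral converges.
\end{proof}

\section{Optimal windows for $1\le p<2$}\label{sec:small}

When $p<2$, we want $f\star S$ to have many singular values of comparable size. We first achieve this at a single scale with two windows.

\begin{prop}\label{prop:grid}
There are compactly supported unit vectors $u_j,v_j\in L^2(\R^d)$, $j\ge3$, with the following property. For $1\le p<2$ and $L,M>0$ there are $c,c_0>0$ such that
\begin{equation*}
 \|f\star(u_j\otimes v_j)\|_p^p\ge c\,t\,2^{-jn(p-1)}
\end{equation*}
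whenever $f\in\EE(L,M)$ and $2^{-j}\le c_0t$.
\end{prop}

\begin{proof}
Let $r=2^{-j}$. Since $t\le(2L)^n$, a small choice of $c_0$ makes $r$ as small as we need in terms of $L$ and $M$.

Define the unit vector $u$ by requiring that $Zu=r^{-n/2}\chi_{[-r/2,r/2]^n}$ on $[-\frac12,\frac12)^n$. By \eqref{eq:zak}, $V_uu$ vanishes outside $\Z^n+[-r,r]^n$. The same formula shows that
\begin{equation}\label{eq:tent}
 V_uu(z)=\big(1+O(r^2)\big)\prod_{k=1}^n(1-|z_k|/r)_+\qquad\text{for }z\in[-2r,2r]^n,
\end{equation}
because the phase in \eqref{eq:zak} is then $1+O(r^2)$ on the region of integration.

Put $v(s)=2^{d/4}u(\sqrt2s)$, so that $V_vv(x,\omega)=V_uu(\sqrt2x,\omega/\sqrt2)$. This function vanishes outside $\Lambda+[-2r,2r]^n$, where $\Lambda=2^{-1/2}\Z^d\times2^{1/2}\Z^d$. Note that $\Lambda\cap\Z^n=\{0\}$. For small $r$, the restriction of $V_uu\overline{V_vv}$ to $[-2L,2L]^n$ is therefore supported in $[-r,r]^n$. By \eqref{eq:tent}, its real part is nonnegative there and has integral at least $cr^n$.

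Let $X=f\star(u\otimes v)$. The function $\inner{f(\cdot+z)}{f}$ vanishes outside $[-2L,2L]^n$. By \eqref{eq:auto} it is at least $t/2$ on $[-r,r]^n$ when $c_0$ is small. Hence \eqref{eq:hs2} gives
\begin{equation*}
 \|X\|_2^2\ge c\,t\,r^n .
\end{equation*}

To bound the operator norm, regard $V_u$ as a map into $L^2([-L,L]^n)$. The kernel of $V_uV_u^*$ has modulus $|V_uu(z-z')|$, so Schur's test gives
\begin{equation*}
 \|V_u\|^2\le\int_{[-2L,2L]^n}|V_uu(z)|\,dz\le Cr^n .
\end{equation*}
The same holds for $v$. Since $X=V_u^*fV_v$ and $|f|\le1$, we get $\|X\|_\infty\le Cr^n$. Lemma \ref{lem:op}(1) now shows that $\|X\|_p\ge c\,t^{1/p}r^{n(1-1/p)}$.

Finally, let $u_j,v_j$ be compactly supported unit vectors within distance $r^n$ of $u,v$. This choice does not depend on $p,L,M$. It changes $X$ by at most $2tr^n$ in trace norm, which is less than half of our lower bound when $r$ is small.
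\end{proof}

We now combine all scales in one window.

\begin{thm}\label{thm:small}
Let $1\le p<2$ and let $\eta$ satisfy \eqref{eq:test}. There is a unit vector $\varphi$ such that $\varphi\otimes\varphi$ is $(p,\eta)$-stable on every $\D(L,M)$.
\end{thm}

\begin{proof}
For $j\ge3$ put
\begin{equation*}
 a_j=\begin{cases}\eta(2^{-j/2})-\eta(2^{-(j+1)/2})&\text{if }p=1,\\ \eta(2^{-j/2})&\text{if }1<p<2.\end{cases}
\end{equation*}
These numbers are nonnegative, and $0<\sum_ja_j<\infty$ by \eqref{eq:test}. Let $\phi_{j,k}=u_j+i^kv_j$ for $k=0,1,2,3$. The polarization identity $u_j\otimes v_j=\frac14\sum_ki^k\phi_{j,k}\otimes\phi_{j,k}$ implies that
\begin{equation}\label{eq:pol}
 \max_k\|f\star(\phi_{j,k}\otimes\phi_{j,k})\|_p\ge\|f\star(u_j\otimes v_j)\|_p .
\end{equation}

Choose time translates $\tilde\phi_{j,k}$ of $\phi_{j,k}$, supported in cubes $Q_{j,k}$, such that $Q_{j,k}$ has $\ell^\infty$-distance at least $j$ from all the other cubes. Put
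\begin{equation*}
 \varphi=\sum_{j\ge3}\sum_{k=0}^3a_j^{1/2}\tilde\phi_{j,k}\in L^2(\R^d)\setminus\{0\}.
\end{equation*}
Normalizing $\varphi$ only changes the constant in \eqref{eq:stable}.

Let $f\in\EE(L,M)$, and let $J$ be the least integer with $2^{-J}\le c_0t$. After decreasing $c_0$ we may assume that $J>\max\{2L,3\}$ for all such $f$. For $j\ge J$, let $\Pi_{j,k}$ be multiplication by the characteristic function of $Q_{j,k}+[-L,L]^d$. These projections are mutually orthogonal, and $\Pi_{j,k}\pi(z)\varphi=a_j^{1/2}\pi(z)\tilde\phi_{j,k}$ for $z\in[-L,L]^n$. Hence $\Pi_{j,k}\big(f\star(\varphi\otimes\varphi)\big)\Pi_{j,k}$ is a translate of $a_jf\star(\phi_{j,k}\otimes\phi_{j,k})$. By lemma \ref{lem:op}(2), \eqref{eq:pol} and proposition \ref{prop:grid},
\begin{equation*}
 \|f\star(\varphi\otimes\varphi)\|_p^p\ge c\,t\sum_{j\ge J}a_j^p\,2^{-jn(p-1)} .
\end{equation*}
For $p=1$ the sum telescopes to $\eta(2^{-J/2})$. For $p>1$ we keep only the term $j=J$. Since $2^{-J}>c_0t/2$ and $1+n(p-1)=p\kappa_p$, both cases give
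\begin{equation*}
 \|f\star(\varphi\otimes\varphi)\|_p\ge c\,t^{\kappa_p}\eta\big((c_0t/2)^{1/2}\big).
\end{equation*}
The last factor is at least $\eta(\min\{t,c_0/2\})\ge\eta(c_0/2)\eta(t)$.
\end{proof}

\section{Optimal windows for $2\le p\le\infty$}\label{sec:large}

For $p\ge2$ the aim is the opposite: a fixed proportion of the Hilbert-Schmidt norm should come from one singular value. The following estimate holds for arbitrary masks of bounded support. Its proof isolates a cross term by separating supports in time, a device also used for ambiguity functions in \cite{DJLT}.

\begin{prop}\label{prop:weight}
Let $w\in L^2(\R^n)$ be positive and satisfy
\begin{equation}\label{eq:moderate}
 w(\zeta+\zeta')\le(1+|\zeta'|)^{n}w(\zeta)\qquad(\zeta,\zeta'\in\R^n).
\end{equation}
There is a unit vector $\varphi$ such that for every $L>0$ there is $c>0$ with
\begin{equation*}
 \|f\star(\varphi\otimes\varphi)\|_\infty\ge c\,\|w\F_\sigma f\|_{L^2}
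\end{equation*}
for all real $f\in L^2(\R^n)$ supported in $[-L,L]^n$.
\end{prop}

\begin{proof}
Let $g$ be a smooth unit vector supported in $[-1,1]^d$. For a large $K\ge20$, put
\begin{equation*}
 \Phi=\sum_{\gamma\in K\Z^n}w(\gamma)\pi(\gamma)g,\qquad\psi=\pi(Ke_1/4,0)g,\qquad\varphi=\Phi+\psi .
\end{equation*}
The coefficients $w(\gamma)$ are square summable by \eqref{eq:moderate}, so $\Phi\in L^2(\R^d)$. The supports of $\Phi$ and $\psi$ are disjoint, so $\varphi\ne0$. We again leave out the normalization.

By \eqref{eq:moderate} and the rapid decay of $V_vg$, every Schwartz function $v$ satisfies
\begin{equation}\label{eq:upper}
 |V_v\Phi(\zeta)|\le\sum_\gamma w(\gamma)|V_vg(\zeta-\gamma)|\le C_vw(\zeta).
\end{equation}
Choose $\rho>0$ with $|V_gg(z)|\ge\frac12$ for $|z|\le\rho$. For such $z$, all $\gamma\in K\Z^n$ and $K$ large enough,
\begin{equation*}
 |V_g\Phi(\gamma+z)|\ge w(\gamma)\Big(\frac12-\sum_{\gamma'\in K\Z^n\setminus\{0\}}(1+|\gamma'|)^n|V_gg(z-\gamma')|\Big)\ge\frac{w(\gamma)}4 .
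\end{equation*}
Fix such a $K$. Since $|V_\psi\Phi|$ is a translate of $|V_g\Phi|$, there is a nonempty open $K\Z^n$-periodic set $E$ on which $|V_\psi\Phi|\ge cw$.

We now isolate the cross term. The kernels of $\Phi\otimes\Phi$ and $\psi\otimes\psi$ are supported where $s_1-s_1'\in K\Z+[-2,2]$. For $\Phi\otimes\psi$ and $\psi\otimes\Phi$ this set is shifted by $-K/4$ and $K/4$, respectively. Take a smooth $K$-periodic function that equals one on the second of these three sets and vanishes on the other two. Its Fourier series converges absolutely, so there is a finite measure $\nu$ with $\nu\diamond(\varphi\otimes\varphi)=\Phi\otimes\psi$. With $X=f\star(\Phi\otimes\psi)$, we conclude that
\begin{equation}\label{eq:cross}
 \|X\|_\infty\le\|\nu\|\,\|f\star(\varphi\otimes\varphi)\|_\infty .
\end{equation}

Next we bound $\|X\|_2$ from below. Write $F=\F_\sigma f$, and choose a Schwartz function $\theta\ne0$ with $\F_\sigma\theta$ supported in $[-1,1]^n$. By proposition \ref{prop:LS}, for every $y\in\R^n$,
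\begin{equation*}
 \int_E|F(\zeta)\theta(\zeta-y)|^2\,d\zeta\ge c\int_{\R^n}|F(\zeta)\theta(\zeta-y)|^2\,d\zeta .
\end{equation*}
Integrate this against $w(y)^2\,dy$. By \eqref{eq:moderate}, $w^2\ast|\theta|^2$ is comparable to $w^2$, so $\|wF\|_{L^2(E)}\ge c\|wF\|_{L^2}$. Formula \eqref{eq:hs1} then gives
\begin{equation}\label{eq:hslow}
 \|X\|_2\ge c\|wF\|_{L^2}.
\end{equation}

Finally we bound $\|X\|_1$ from above. Let $H=|s|^2-\Delta$ be the harmonic oscillator, for which $H^{-d}\in\SC^2$. Conjugation by $\pi(z)$ adds linear functions of $z$ to the position and momentum operators. Therefore
\begin{equation*}
 H^d\pi(z)\psi=\sum_kq_k(z)\pi(z)\psi_k,
\end{equation*}
a finite sum with polynomials $q_k$ and Schwartz functions $\psi_k$. It follows that
\begin{equation*}
 X=\sum_k\big((f\overline{q_k})\star(\Phi\otimes\psi_k)\big)H^{-d}.
\end{equation*}
We may take the $q_k$ to be real monomials, and then replace them by real functions in $C_c^\infty(\R^n)$ that agree with them on $[-L,L]^n$. Then $\F_\sigma(fq_k)$ is the convolution of $F$ with a Schwartz function, so $\|w\F_\sigma(fq_k)\|_{L^2}\le C\|wF\|_{L^2}$ by \eqref{eq:moderate}. From \eqref{eq:hs1} and \eqref{eq:upper} we obtain $\|X\|_1\le C\|wF\|_{L^2}$.

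Together with \eqref{eq:hslow} and lemma \ref{lem:op}(1), this gives $\|X\|_\infty\ge c\|wF\|_{L^2}$. The result follows from \eqref{eq:cross}.
\end{proof}

\begin{thm}\label{thm:large}
Suppose that $\int_0^1\eta(t)^2\,dt/t<\infty$. There is a unit vector $\varphi$ such that $\varphi\otimes\varphi$ is $(p,\eta)$-stable on every $\D(L,M)$, for all $2\le p\le\infty$.
\end{thm}

\begin{proof}
Define $w>0$ by
\begin{equation*}
 w(\zeta)^2=\sum_{j\ge0}\eta(2^{-j})^2\,2^{-jn}(1+2^{-j}|\zeta|)^{-2n}.
\end{equation*}
Then \eqref{eq:moderate} holds, and $\int w^2=C\sum_j\eta(2^{-j})^2<\infty$. Let $\varphi$ be the window from proposition \ref{prop:weight}.

Given $f\in\EE(L,M)$, take the largest $j\ge0$ with $2^{-j}\ge\min\{t,1\}$. Then $2^{-j}$ is comparable to $t$, and $\eta(2^{-j})\ge\eta(1)\eta(t)$. The $j$-th term shows that $w(\zeta)^2\ge c\,\eta(t)^2t^n$ for $|\zeta|\le C_1/t$. By \eqref{eq:band},
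\begin{equation*}
 \|f\star(\varphi\otimes\varphi)\|_p\ge\|f\star(\varphi\otimes\varphi)\|_\infty\ge c\|w\F_\sigma f\|_{L^2}\ge c\,t^{(n+1)/2}\eta(t).
\end{equation*}
This is \eqref{eq:stable}, since $\kappa_p=(n+1)/2$.
\end{proof}

\section{The optimal stability of the domain}\label{sec:final}

\begin{proof}[Proof of the main theorem]
The implication $(2)\Rightarrow(1)$ is immediate. Proposition \ref{prop:easy} and theorem \ref{thm:middle} give $(1)\Rightarrow(3)$. Theorems \ref{thm:small} and \ref{thm:large} give $(3)\Rightarrow(2)$.
\end{proof}

\begin{cor}
Let $1\le p\le\infty$ and $\tau>0$. There is $S\in\SC^1$ for which an estimate
\begin{equation*}
 \mu(\Omega\triangle\Omega')\le C_{L,M}\|\chi_\Omega\star S-\chi_{\Omega'}\star S\|_{\SC^p}^{\tau}\qquad(\Omega,\Omega'\in\D(L,M))
\end{equation*}
holds for all $L,M>0$ if and only if $\tau<1/\kappa_p$. In that case $S$ can be taken to be a rank-one projection.
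\end{cor}

\begin{proof}
If $\tau<1/\kappa_p$, apply the main theorem with $\eta(t)=\min\{1,t^{1/\tau-\kappa_p}\}$. If $\tau\ge1/\kappa_p$, the estimate implies \eqref{eq:stable} with $\eta\equiv1$, which violates \eqref{eq:test}.
\end{proof}

\begin{exmp}
Let $\eta(t)=\log^{-a}(e+1/t)$ with $a\ge0$. Then \eqref{eq:test} reads $a>0$ for $p=1$, $a>1$ for $1<p<2$, and $a>\frac12$ for $p\ge2$. So the power $\kappa_p$ is continuous in $p$, while the logarithmic correction jumps at both $p=1$ and $p=2$.
\end{exmp}

\begin{rem}
\begin{enumerate}
\item Without a perimeter bound there is no stability at all. If we use all $t^{-n}$ cubes of $[0,1)^n$ in section \ref{sec:test}, the symmetric difference has measure one. The trace norm distance is at most $\|h_j\diamond S\|_1$, which tends to zero.
\item For $p>2$ the restriction to a cube cannot be removed. Move the cubes of section \ref{sec:test} far apart. This preserves $t$ and the perimeter bound. Since $\pi(z)\to0$ weakly as $|z|\to\infty$, the $\SC^p$-distance tends to
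\begin{equation*}
 t^{(1-n)/p}\|b_j\star S\|_p\le t^{1+(n-1)(1-1/p)}\|S\|_1,
\end{equation*}
and this exponent exceeds $\kappa_p$. We have not determined whether the cube is needed for $p\le2$.
\item Schwartz windows are far from optimal. Replace $h$ by a step function on $[0,1)$ with values $\pm1$ and $N$ vanishing moments, given by the first $2^N$ Thue--Morse signs. The test domains then lie in $\D(1,M)$ for some $M=M(N)$. If $S=\varphi\otimes\varphi$ with $\varphi$ a Schwartz function, Taylor's formula gives $\|h_j\diamond S\|_1=O(t^N)$. Such a window therefore satisfies no H\"older estimate with an exponent independent of $M$.
\end{enumerate}
\end{rem}

\end{document}
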